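# The Exact Coverage Exponent of ResCP for Wide Linear Reservoirs and Gaussian ARMA Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Reservoir Conformal Prediction (ResCP) weights past residuals by the similarity of the states of a random recurrent network. Its published analysis gives no convergence rate. We determine how fast its coverage, conditional on the entire past, can converge when the residuals are Gaussian ARMA and the reservoir is linear, Gaussian and at least polylogarithmically wide. With cosine similarity and the best deterministic temperature $\tau\ge1/n$, the expected absolute coverage error after $n$ observations is $\exp(-(\kappa+o(1))\sqrt{\log n})$, unless the residuals are white noise. In this setting no polynomial rate is possible, even for AR(1). We give $\kappa$ in closed form. For autoregressive residuals and spectral radius $\rho<1$, it is maximized at the leak rate $1/(1+\rho)$, whatever the order and coefficients of the process. Adding $p-1$ independent Gaussian noise inputs divides $\kappa$ by $\sqrt p$.

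## 1 Introduction

A prediction interval for a time series should cover at its nominal level given what has been observed so far. A natural way to pursue this goal is to calibrate on past moments that resemble the present. ResCP (Neglia et al., 2026) measures resemblance with an untrained echo state network, and it performs well on several forecasting benchmarks.

Its authors state an asymptotic coverage guarantee and describe a bias–variance tradeoff in the choice of reservoir. They tune the spectral radius and leak rate by grid search, and they observe that exogenous inputs tend to hurt. This leaves open how far the guarantee can be made quantitative, and what each design choice costs.

We answer these questions for wide linear Gaussian reservoirs driven by non-white Gaussian ARMA residuals. Our contributions are the following.

- We prove that the coverage error decays more slowly than every power of $n$. The bound holds for each individual process, even if the temperature $\tau\ge 1/n$ is chosen with knowledge of its law.
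- We prove an upper bound with the same constant in the exponent.
- We derive the best spectral radius and leak rate. A leak lengthens the memory of the reservoir, yet a moderate leak improves the exponent even when only the last residual matters.
- We quantify the cost of irrelevant inputs.

## 2 Background and related work

Let $r_t=y_t-\hat y_t$ be the one-step residuals of a forecaster. Let $x_t\in\mathbb R^p$ consist of $r_t$ and $p-1$ exogenous inputs. Fix a miscoverage level $\alpha\in(0,1)$.

### 2.1 Conformal prediction in time series forecasting

Given states $h_1,\dots,h_n$ and a temperature $\tau$, ResCP with cosine similarity forms

$$
\widehat F(r)=\sum_{s=1}^{n-1}w_s\mathbf 1\{r_{s+1}\le r\},\qquad w_s\propto\exp\!\big(\cos(h_s,h_n)/\tau\big),\qquad \sum_s w_s=1 .
$$

Its interval $\widehat C_n$ for $r_{n+1}$ runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\widehat F$. As in the proofs of Neglia et al. (2026), we use exact equal-tailed quantiles and no time discount.

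Auer et al. (2023) learn the similarity instead. Lee et al. (2025) and He & Yang (2026) obtain quantitative bounds for kernel calibration on covariates of fixed dimension. Han & Lin (2026) bound the error of state matching under a local concentration assumption.

The closest statistical results concern functional covariates. There, small-ball probabilities are known to force subpolynomial rates, including rates of the form $\exp(-c\sqrt{\log n})$ (Mas, 2012; Chagny & Roche, 2014). Hong & Linton (2020) study kernel regression on infinitely many lags. We use the same small-ball mechanism. A minimax argument cannot give our lower bound, however, because AR(1) is a parametric model. We need a bound for the algorithm itself, in which each residual serves both as a label and as an input to later weights.

### 2.2 Echo state networks

With identity activation, a reservoir of width $D$ and leak rate $l\in(0,1]$ (Jaeger et al., 2007) evolves as

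$$
h_t=(1-l)h_{t-1}+l\,(W_xx_t+W_hh_{t-1}+b). \tag{1}
$$

The value $l=1$ means no leak. We use the stationary solution, which exists when $A=(1-l)I+lW_h$ is stable.

Couillet et al. (2016) analyze wide linear reservoirs, and Malacarne et al. (2026) use limiting kernels of leaky Gaussian reservoirs to select hyperparameters. We diagonalize the limiting geometry in the Laguerre basis, a classical tool of system identification (Wahlberg, 1991).

## 3 The rate of Reservoir Conformal Prediction

Holding the reservoir fixed and averaging over the data, define

$$
\mathcal E_n(\tau)=\mathbb E\,\Big|\mathbb P\big(r_{n+1}\in\widehat C_n\mid x_{\le n}\big)-(1-\alpha)\Big| .
$$

Conditioning on the whole past is the goal set in Equation 1 of Neglia et al. (2026). It is more demanding than conditioning on $h_n$ alone, as their Corollary 3.7 does.

### 3.1 Theoretical analysis

**Assumption 3.1 (Residuals).** The residuals are the stationary solution of $P(\mathsf L)r_t=M(\mathsf L)e_t$, where $\mathsf L$ is the lag operator and the $e_t$ are i.i.d. $N(0,1)$. The real polynomials $P,M$ are coprime, equal $1$ at the origin, have no zeros in the closed unit disc, and are not both constant. Any exogenous inputs are i.i.d. $N(0,1)$ and independent of the residuals.

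Thus $r_{t+1}=f_t+e_{t+1}$, where $f_t=\sum_{j\ge0}\pi_jr_{t-j}$ is a nonzero linear function of the past.

**Assumption 3.2 (Reservoir).** The states follow (1), with $l\in(0,1]$, $\rho\in(0,1)$ and $p$ fixed, and with width $D=D_n\ge(\log n)^{11}$. All weights are independent centered Gaussians, independent of the data. Their variance is $\rho^2/D$ in $W_h$ and $1/D$ in $W_x$ and $b$.

Here $\rho$ is the limiting spectral radius of $W_h$. The power $11$ has not been optimized.

**Definition 3.3 (Spectral disc).** The spectral disc is $\{\zeta\in\mathbb C:|\zeta-(1-l)|\le l\rho\}$. There are unique $a\in[0,1)$ and $\lambda>0$ for which it equals

$$
\{|B(\zeta)|\le e^{-\lambda}\},\qquad B(\zeta)=\frac{\zeta-a}{1-a\zeta}.
$$

Let $\mathcal Z$ be the zero set of the polynomial $\zeta^dM(1/\zeta)$, where $d=\max(\deg P,\deg M)$. Put

$$
\omega=\min_{\zeta\in\mathcal Z}\log\frac1{|B(\zeta)|}\in(0,\infty],\qquad \theta=\min(1,\omega/\lambda).
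$$

The points $a$ and $1/a$ are inverse with respect to both the unit circle and the boundary of the spectral disc. The number $\cosh\lambda$ is the inversive distance between these circles. This gives

$$
\cosh\lambda=\frac{2-l(1-\rho^2)}{2\rho},\qquad \frac{a+a^{-1}}2=1+\frac{l^2(1-\rho^2)}{2(1-l)}, \tag{2}
$$

with $a=0$ when $l=1$.

**Theorem 3.4 (Exact exponent).** Under Assumptions 3.1 and 3.2, in probability over the reservoir,

$$
-\frac{\log\inf_{\tau\ge1/n}\mathcal E_n(\tau)}{\sqrt{\log n}}\;\longrightarrow\;\kappa:=\min(\lambda,\omega)\sqrt{\frac8{p\lambda}} .
$$

The infimum is over deterministic temperatures. The exponent is attained by $\log(1/\tau)=\sqrt{8\lambda\log n/p}-(\log n)^{0.1}$.

The proof is in Appendix A.

**Discussion.** The state stores the generating function $\sum_jx_{t-j}\zeta^j$ on the spectral disc. Its $k$-th principal scale is of order $e^{-\lambda k}$, with multiplicity $p$. A past state therefore matches the query at temperature $\tau$ with probability about $\exp(-p\log^2(1/\tau)/(8\lambda))$. This limits how far $\tau$ can usefully fall.

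The predictor $f_t$ depends on the same generating function at the points of $\mathcal Z$. If one of them lies outside the disc, it has to be reached by analytic continuation, which loses a power of the accuracy (see Trefethen, 2020). This is the origin of $\theta$.

**Remark.** The theorem also holds for the tanh activation at very small input and bias scale (Appendix A.4). It does not cover tanh at a fixed input scale, where the constant may be different.

### 3.2 Leak rate, spectral radius and exogenous inputs

**Corollary 3.5.** Under the same assumptions, the following hold.

1. For every autoregressive process ($M=1$) and fixed $\rho$, the exponent $\kappa$ has its unique maximum at $l^*=1/(1+\rho)$. There
$$\kappa^2=\frac8p\operatorname{arcosh}\frac{1+\rho}{2\rho},\qquad\text{compared with}\qquad \kappa^2=\frac8p\log\frac1\rho\quad\text{at } l=1.$$
2. For a general ARMA process, the supremum of $\kappa^2$ over $(\rho,l)$ is $\frac8p\sup_{a\in[0,1)}\omega$. For a given $a$ with $\omega<\infty$, the best spectral disc is the smallest one that contains $\mathcal Z$.
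3. The $p-1$ exogenous inputs divide $\kappa$ by $\sqrt p$.

By part 3, matching the error obtained from $n$ observations without irrelevant inputs takes $n^{p+o(1)}$ observations with them.

## 4 Examples

The table evaluates the formulas for autoregressive residuals with $\rho=0.9$ and $p=1$. The last column gives the sample size that matches the error of $l^*$ at size $n$, up to $o(1)$ in the exponent.

| $l$ | $\lambda$ | $\omega$ | $\kappa$ | Matching size |
|---|---|---|---|---|
| $1$ | 0.105 | $\infty$ | 0.92 | $n^{3.15}$ |
| $0.8$ | 0.230 | 0.761 | 1.36 | $n^{1.44}$ |
| $l^*\approx0.526$ | 0.332 | 0.332 | 1.63 | $n$ |
| $0.3$ | 0.396 | 0.156 | 0.70 | $n^{5.39}$ |

Lowering $l$ makes the principal scales decay faster, so neighbors become easier to find. The gain stops when the origin leaves the spectral disc. As $\rho\to1$, the power of $n$ in the first row grows like $(1-\rho)^{-1/2}$.

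A leak does not always help. For $r_t=e_t+\beta e_{t-1}$ with $0<\beta<1$, we have $\mathcal Z=\{-\beta\}$. The best choice is then $l=1$ and $\rho=\beta$, which gives $\kappa^2=(8/p)\log(1/\beta)$.

## 5 Conclusion and future work

For wide linear Gaussian reservoirs and non-white Gaussian ARMA residuals, ResCP can achieve coverage given the entire past, but only at a subpolynomial rate. The exponent is determined by the spectral disc, the set $\mathcal Z$ and the number of inputs. It remains open to find the exponent for tanh reservoirs at a fixed input scale, and for conditionally heteroskedastic residuals.

## Appendix A: Proofs

Put $L=\lceil\log^2n\rceil$. Constants $c,C>0$ and $\gamma\in(0,1)$ depend only on $\alpha,\rho,l,p,P,M$ and may change between lines. We write $\Phi,\varphi$ for the standard normal CDF and density, and $z=\Phi^{-1}(1-\alpha/2)$.

For a CDF $F$, let $\operatorname{gap}(F)$ be the standard normal measure of its equal-tailed interval, minus $1-\alpha$. Two CDFs are *$\epsilon$-close* if their Lévy distance is at most $\epsilon$.

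### A.1 Geometry of the states

**Lemma A.1.** Let $G=W_h/\rho$, let $v_0=b$, and let $v_1,\dots,v_p$ be the columns of $W_x$. With probability tending to one:

1. $\|W_h^j\|+\|A^j\|\le C\gamma^j$ for all $j$;
2. the Gram matrix of $\{G^kv_i:0\le k<L,\ 0\le i\le p\}$ has spectrum in $[1/2,2]$.

*Proof.* Bai & Yin (1986) show that $\|G^k\|\le k+1+o_{\mathbb P}(1)$ for each fixed $k$. Fix $\rho'\in(\rho,1)$ and $k$ with $(k+2)\rho^k\le\rho'^k$. Submultiplicativity gives $\|W_h^j\|\le C\rho'^j$. The binomial theorem then gives $\|A^j\|\le C(1-l+l\rho')^j$.

For part 2, build orthonormal vectors $o_1,o_2,\dots$ by applying Gram–Schmidt to $v_0,\dots,v_p,Go_1,Go_2,\dots$. Given its predecessors, each vector in this list is $N(0,I/D)$. So the $j$-th differs from $o_j$ by a vector of mean square norm $O(j/D)$. The first $O(L)$ differences have total Frobenius norm $\epsilon=O_{\mathbb P}(L/\sqrt D)$.

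On the relevant span, $G$ is therefore within $\epsilon$ of the isometry $o_j\mapsto o_{j+p+1}$. By induction,
$$|G^kv_i-o_{i+1+k(p+1)}|\le(1+\epsilon)^{k+1}-1.$$
The family is thus within Frobenius distance $O_{\mathbb P}(L^{5/2}/\sqrt D)=o_{\mathbb P}(1)$ of an orthonormal family. ∎

From now on, fix any sequence of reservoirs with these two properties.

Let $g_t\sim N(0,I_{pL})$ list the innovations $e$ and the exogenous inputs at times $t,\dots,t-L+1$. For $y\in\mathbb R^{pL}$, let $\Psi y$ be the input history, indexed by lag, obtained when these values equal $y$ and all earlier ones vanish. It is supported on lags below $L$, and Assumption 3.1 gives $\|\Psi\|+\|\Psi^{-1}\|\le C$. Define

$$
Ty=l\sum_jA^jW_x(\Psi y)_j,\qquad \mu=\sum_{k<L}W_h^kb,\qquad \langle\psi,y\rangle=\sum_j\pi_j(\Psi y)_{j,1},
$$

and put $h(g)=\mu+Tg$ and $u(g)=h(g)/|h(g)|$. All discarded coefficients are exponentially small in $L$. Hence, outside an event of probability $O(n^{-2})$,

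$$
|h_t-h(g_t)|+|f_t-\langle\psi,g_t\rangle|\le n^{-2}\qquad(1\le t\le n). \tag{3}
$$

For a history $x$, write $X(\zeta)=\sum_jx_j\zeta^j$ and expand $X(1-l+l\rho w)=\sum_k\xi_kw^k$. Put $\|x\|_*^2=\sum_k|\xi_k|^2$. For $x=\Psi y$ we have $Ty=l\sum_{k<L}G^kW_x\xi_k$, so Lemma A.1 gives

$$
|t\mu+Ty|^2\asymp t^2+\|\Psi y\|_*^2\qquad(t\in\mathbb R). \tag{4}
$$

Define

$$
H=|\mu|^{-2}\,T^\top\!\big(I-\mu\mu^\top/|\mu|^2\big)T,\qquad R=(I+H/\tau)^{-1},\qquad v=\langle\psi,R\psi\rangle,\qquad \Lambda=\log(1/\tau).
$$

By (4), $\langle y,Hy\rangle\asymp|Ty|^2$ and $|h(g)|\ge c$. Note that $v$ increases with $\tau$.

**Lemma A.2.** With $y=g-q$,

$$
\frac{c\,|Ty|}{|h(g)|\,|h(q)|}\le|u(g)-u(q)|\le C|Ty|.
$$

If $|Tq|\le1$, the left side is at least $c\min(1,|Ty|)$. If $|Tg|,|Tq|\le\eta$ with $\eta$ small, then $|u(g)-u(q)|^2=(1+O(\eta))\langle y,Hy\rangle$.

*Proof.* The upper bound follows from $|h|\ge c$. By (4), there is a vector $\nu$ with $|\nu|\le C$, $\langle\nu,\mu\rangle=1$ and $T^\top\nu=0$. Then $h=u/\langle\nu,u\rangle$ and $\langle\nu,u\rangle=1/|h|$. Subtracting this representation at $g$ and $q$ gives the lower bound. The second claim uses $|h(g)|\le C(1+|Ty|)$. For the third, the derivative of $h\mapsto h/|h|$ along the segment from $h(q)$ to $h(g)$ is within $O(\eta)$ of its value at $\mu$. ∎

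**Lemma A.3.** Uniformly for $1\le\Lambda\le\log n$,

$$
\tfrac12\log\det R=-\frac{p\Lambda^2}{8\lambda}+O(\Lambda),\qquad \operatorname{tr}(I-R)=O(\Lambda),\qquad v\ge c\tau .
$$

Moreover, $v=\tau^{\theta+o(1)}$ as $\Lambda\to\infty$ in this range.

*Proof.* The Laguerre functions $\sqrt{1-a^2}\,B(\zeta)^k/(1-a\zeta)$, $k\ge0$, form an orthonormal basis of the power series with square-summable coefficients. Let $\hat x_k$ be the coordinates of $X$ in this basis. The quantity $\|x\|_*^2$ is the mean of $|X|^2$ on the boundary of the spectral disc. Since $|B'|=(1-a^2)/|1-a\zeta|^2$, changing variables by $B$ gives

$$
\|x\|_*^2=\frac{e^{-\lambda}}{l\rho}\sum_ke^{-2\lambda k}|\hat x_k|^2. \tag{5}
$$

Deleting the lags $j\ge L$ changes $\|x\|_*$ and $\langle\pi,x\rangle$ by at most $C\gamma^L\|x\|$. By (4), (5) and the min–max principle, the eigenvalues of $H$ are comparable to $e^{-2\lambda k}$, each repeated $p$ times, up to additive errors $O(\gamma^L)$. The determinant and trace estimates follow, using
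$$\sum_k\log(1+e^{\Lambda-2\lambda k})=\Lambda^2/(4\lambda)+O(\Lambda).$$

The same comparison gives

$$
v=\sup_y\frac{\langle\psi,y\rangle^2}{|y|^2+\langle y,Hy\rangle/\tau}\asymp\sum_k\hat\pi_k^2\min(1,\tau e^{2\lambda k}). \tag{6}
$$

The sum is at least $c\tau\ge c/n$, which absorbs the truncation error.

It remains to find the decay of $\hat\pi_k$. We have $\sum_j\pi_j\zeta^j=(M-P)/(\zeta M)$, so

$$
\sum_k\hat\pi_kB(\zeta)^k=\frac{1-a\zeta}{\sqrt{1-a^2}}\cdot\frac{M(\zeta)-P(\zeta)}{\zeta M(\zeta)}.
$$

This is a rational function of $B$. Its finite poles are the points $1/B(\zeta)$ with $\zeta\in\mathcal Z\setminus\{a\}$. If $\omega=\infty$, it is a polynomial and $v\asymp\tau$.

Otherwise, $\hat\pi_k$ eventually satisfies a minimal linear recurrence whose largest root has modulus $e^{-\omega}$. Thus $\sum_{k\ge j}\hat\pi_k^2=e^{-2\omega j+o(j)}$. Splitting (6) at $k=\Lambda/(2\lambda)$ gives $v=\tau^{\theta+o(1)}$. ∎

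### A.2 Coverage of a weighted sample

**Lemma A.4.** Let $\delta$ be a random variable with $|\delta|\le\Delta$, and put $\Gamma=\operatorname{Var}\delta-(\mathbb E\delta)^2$ and $\bar F(x)=\mathbb E\,\Phi(x-\delta)$.

1. If $F$ is $\epsilon$-close to $\bar F$, then $\operatorname{gap}(F)=z\varphi(z)\Gamma+O(\Delta^3+\epsilon)$.
2. Suppose $\delta$ takes values $\delta_s$ with probabilities $w_s$, and put $\sigma^2=\sum_sw_s^2$. Let $\tilde F(x)=\sum_sw_s\mathbf 1\{\delta_s+e_s\le x\}$, with $e_s$ i.i.d. standard normal. There is $c_0=c_0(\alpha)>0$ with the following property. If $\Delta\le c_0$, then with probability at least $c_0$, every $F$ that is $c_0\sigma$-close to $\tilde F$ satisfies
$$|\operatorname{gap}(F)|\ge c_0(\sigma+|\Gamma|)-C\Delta^3.$$

*Proof.* By Taylor expansion, the two quantiles of $\bar F$ are
$$x_\pm=\mathbb E\delta\pm z\big(1+\tfrac12\operatorname{Var}\delta\big)+O(\Delta^3).$$
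For small $\Delta$ and $\epsilon$, those of $F$ differ from these by $O(\epsilon)$. Expanding $\Phi$ at $\pm z$ proves part 1.

For part 2, arguing by contradiction, it suffices to treat sequences with $\Delta\to0$ and closeness $o(\sigma)$ along which $\sigma$ converges.

Suppose $\sigma\to0$. We follow Ghosh (1971). The process $U=\tilde F-\bar F$ satisfies $\operatorname{Var}(U(x)-U(x'))\le\sigma^2|x-x'|$. So for each fixed $t$,
$$\tilde F(x_\pm+t\sigma)-\bar F(x_\pm)=U(x_\pm)+\varphi(z)t\sigma+o_{\mathbb P}(\sigma).$$
By monotonicity in $t$, the quantiles of $F$ are $x_\pm-U(x_\pm)/\varphi(z)+o_{\mathbb P}(\sigma)$. Therefore

$$
\operatorname{gap}(F)=Y+O(\Delta^3)+o_{\mathbb P}(\sigma),\qquad Y=z\varphi(z)\Gamma-U(x_+)+U(x_-).
$$

We have $\mathbb EY^2\asymp\sigma^2+\Gamma^2$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives the claim.

Suppose instead that $\sigma\to\sigma_0>0$. For a small fixed $\eta$, at most $1/\eta$ weights exceed $\eta$, and their total is at least $\sigma_0^2/2$. With probability bounded below, all their observations lie in $(-z/2,z/2)$.

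The remaining observations are independent of these. Their weight in either tail beyond $\pm(z-\eta)$ has mean at most $(1-\sigma_0^2/2)(\alpha/2+\eta+\Delta)$ and variance at most $\eta$. For small $\eta$, with probability at least $1/2$ both tails have weight below $\alpha/2$ by a fixed margin. The interval then undercovers by a fixed amount. ∎

### A.3 Proof of Theorem 3.4

Condition on the query $q=g_n$. For an independent $g\sim N(0,I)$, put $y=g-q$ and

$$
\delta=\langle\psi,y\rangle,\qquad K=e^{-|u(g)-u(q)|^2/(2\tau)},\qquad S=\frac{\langle y,Hy\rangle}{2\tau},\qquad K_0=e^{-S}.
$$

Let $Z=\mathbb EK$ and $Z_0=\mathbb EK_0$. A subscript $s$ denotes evaluation at $g_s$.

Since $\tau\ge1/n$, on the event (3) the function $\widehat F(f_n+\cdot)$ is $O(1/n)$-close to

$$
\tilde F(x)=\frac{\sum_sK_s\mathbf 1\{\delta_s+e_{s+1}\le x\}}{\sum_sK_s}.
$$

The gap of $\widehat F(f_n+\cdot)$ is exactly the conditional coverage error. The pairs $(g_s,e_{s+1})$ with $s<n-L$ are $L$-dependent and independent of $q$.

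Call the law of $g$ reweighted by $K_0/Z_0$ the *tilted law*. Completing the square shows that $y\sim N(-Rq,R)$ under it. In particular,

$$
Z_0=(\det R)^{1/2}e^{-\langle q,(I-R)q\rangle/2},\qquad \delta\sim N(-m,v)\ \text{ under the tilted law}, \tag{7}
$$

where $m=\langle\psi,Rq\rangle$.

Set $\Lambda_*=\sqrt{8\lambda\log n/p}$ and $\Lambda_c=\Lambda_*-(\log n)^{0.1}$. Write $\tau_c,R_c,v_c$ for the values at $\Lambda_c$. By Lemma A.3,
$$v_c=\exp\big(-(\kappa+o(1))\sqrt{\log n}\big).$$
Finally, let $\epsilon_n=\exp(-(\log n)^{0.55})$.

**Step 1: concentration for $\tau\ge\tau_c$.** Call $q$ *typical* if $|q|^2\le2pL$ and $\langle q,(I-R_c)q\rangle\le(\log n)^{0.55}$. At every temperature,

$$
\mathbb E\,e^{\langle q,(I-R)q\rangle/4}\le e^{\operatorname{tr}(I-R)/2}. \tag{8}
$$

So $q$ is typical except with probability at most $\epsilon_n^{c}$.

By Lemma A.2, $K$ dominates the kernel $K_0$ taken at temperature $\tau_c/C$. For typical $q$ and $\tau\ge\tau_c$, (7) and Lemma A.3 therefore give

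$$
nZ\ge\exp\big(c(\log n)^{0.6}\big). \tag{9}
$$

Restricted to $s<n-L$, the numerator and denominator of $\tilde F(x)$ have variance at most $CLnZ$. The other terms contribute at most $L$. Let $F_q(x)=\mathbb E[K\Phi(x-\delta)]/Z$. Apply Chebyshev's inequality at $\lceil1/\epsilon_n\rceil$ equally spaced quantiles of $F_q$, and use monotonicity in between. This gives

$$
\sup_x|\tilde F(x)-F_q(x)|\le C\epsilon_n \tag{10}
$$

except with conditional probability $CL/(nZ\epsilon_n^3)\le\epsilon_n$.

**Step 2: the upper bound.** Take $\tau=\tau_c$ and $q$ typical. Since $Z\ge1/n$, the conditions $|g|^2\le2pL$ and $|u(g)-u(q)|^2\le\tau L$ fail only on a set of $K/Z$-weighted mass $O(ne^{-cL})$. Where they hold, Lemma A.2 gives $|Ty|^2\le C\tau L^3$, and then (6) gives $\delta^2\le Cv_cL^3$. By (10) and Lemma A.4(1),

$$
\mathcal E_n(\tau_c)\le Cv_cL^3+C\epsilon_n^c=v_c^{1+o(1)}.
$$

It remains to prove $\mathcal E_n(\tau_n)\ge v_c^{1+o(1)}$ for every sequence $\tau_n\ge1/n$. By passing to subsequences, we may treat three ranges separately.

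**Step 3: $\tau$ bounded below.** Each weight is at most a fixed multiple of $1/n$. By the ergodic theorem, $\widehat C_n$ lies in a fixed bounded interval with probability tending to one. With fixed positive probability, the Gaussian variable $f_n$ lies so far outside this interval that coverage is below $(1-\alpha)/2$. Hence $\mathcal E_n$ stays bounded away from zero.

**Step 4: $\tau\to0$ with $\tau\ge\tau_c$.** We first select a set of queries. This selection, and (11) and (12) below, are valid whenever $\Lambda\to\infty$ and $\Lambda\le\log n$.

Put $\eta=\Lambda^{-8}$. Call $q$ *good* if it is typical and

$$
|Tq|\le\eta,\qquad m^2\le v/4,\qquad \langle q,(I-R)q\rangle\le C_1\Lambda .
$$

Lemma A.3 at temperature $\eta^3$ gives $\mathbb E\,e^{-\langle q,Hq\rangle/(2\eta^3)}\ge e^{-C\log^2\Lambda}$. The region $|Tq|>\eta$ contributes at most $e^{-c/\eta}$ to this expectation. So the first condition has probability at least $e^{-C\log^2\Lambda}$.

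The second condition has probability at least $c$, because $\operatorname{Var}m=|R\psi|^2\le v$. Under a centered Gaussian law, a symmetric slab is positively correlated with any symmetric convex set (Šidák, 1967). By (8), the third condition fails with probability at most $e^{-\Lambda}$ if $C_1$ is large. Thus

$$
\mathbb P(q\text{ is good})\ge e^{-C\log^2\Lambda}\ge e^{-C(\log\log n)^2}. \tag{11}
$$

Fix a good $q$. Where $|Ty|^2\le\tau\Lambda^3$, Lemma A.2 gives $K/K_0\to1$ uniformly. Elsewhere, both kernels are at most $e^{-c\Lambda^3}$. We also have $Z_0\ge e^{-C\Lambda^2}$, $v\ge c\tau$ and $|\langle\psi,q\rangle|\le|m|+|\psi|\,|(I-R)q|\le C\sqrt\Lambda$. It follows that

$$
K\le2K_0+e^{-c\Lambda^3},\qquad \mathbb E\big[|K-K_0|(1+\delta^2/v)\big]=o(Z_0). \tag{12}
$$

Now let $\tau\ge\tau_c$. By (7) and (12), the mixing law of $F_q$ has mass at most $e^{-c\Lambda^2}$ outside $|\delta|\le\Lambda\sqrt v$. Conditioned on this interval, it has $\Gamma=v-m^2+o(v)\ge v/2$.

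By (10) and Lemma A.4(1), the gap is at least $cv\ge cv_c$ with conditional probability tending to one, apart from the failure of (3). Multiplying by (11) proves the lower bound in this range.

**Step 5: decoupling for $1/n\le\tau<\tau_c$.** Here (10) may fail, and sampling noise might cancel the bias. We first reduce to an independent sample.

Put $\varrho^2=\tau_cL$ and $\mathcal N=\{g:|u(g)-u(q)|\le\varrho\}$. For good $q$, every point of $\mathcal N$ has $|Ty|\le C\varrho$. Applying (7) at temperature $\varrho^2$, and (9) at temperature $\tau_c$, gives

$$
n\mathbb P(\mathcal N)\le e^{C(\log n)^{0.6}},\qquad n\mathbb P\big(|u(g)-u(q)|^2\le2\tau_c\log n\big)\ge e^{c(\log n)^{0.6}}. \tag{13}
$$

Once the sample meets the second set, the points outside $\mathcal N$ have total weight $O(1/n)$ and can be dropped.

We next show that visits to $\mathcal N$ are isolated. Let $i_0=\lceil(\log n)^{1/4}\rceil$, and note that $\varrho\le e^{-c\sqrt{\log n}}$.

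*The last $L$ times.* For $s<n$, the innovation $e_n$ enters $T(g_n-g_s)$ with coefficient $lv_1$. So $|T(g_n-g_s)|\le C\varrho$ holds for some $s\in[n-L,n)$ with unconditional probability at most $CL\varrho$. This is negligible compared with (11).

*Returns after $i<i_0$ steps.* Let $V_i$ be the span of the columns of $A^jW_x$, $j<i$. Except with probability $n^{-2}$, the vector $Tg_{s+i}-A^iTg_s$ is within $\varrho$ of $V_i$. Two visits $i$ steps apart then force

$$
\operatorname{dist}\big((I-A^i)Tq,\,V_i\big)\le C\varrho. \tag{14}
$$

Modulo $V_i$, the coefficient of $e_n$ in $(I-A^i)Tq$ is $-l(l\rho)^iG^iv_1$. By Lemma A.1, its distance from $V_i$ is at least $c(l\rho)^i$. So the queries satisfying (14) for some $1\le i<i_0$ have probability at most $C^{i_0}\varrho$. We discard them, which preserves (11).

*Returns after $i\ge i_0$ steps.* For a history supported on lags below $i_0$, expanding $X(\zeta)=\sum_k\xi_k((\zeta-1+l)/(l\rho))^k$ shows that $\|x\|\le C^{i_0}\|x\|_*$. By (4), the restriction of $T$ to these lags has least singular value at least $C^{-i_0}$. Conditionally on all older innovations, a visit therefore has probability at most
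$$(C^{i_0}\varrho)^{i_0}\le e^{-c(\log n)^{3/4}}.$$

For $s<n-L$, let the mark $Y_s$ equal $(g_s,e_{s+1})$ if $g_s\in\mathcal N$, and let it be empty otherwise. Given $q$, the total variation distance between the marks and independent marks with the same marginals is at most

$$
Cn\sum_{i=1}^{L}\Big(\mathbb P(g_1\in\mathcal N,\ g_{1+i}\in\mathcal N)+\mathbb P(\mathcal N)^2\Big). \tag{15}
$$

This is a bound of the type given by Arratia et al. (1989). To prove it, compare the law of $(Y_{<s},Y_s)$ with the product of its two marginals. The two laws have the same $Y_{<s}$-marginal, so their difference has at most twice the norm of its restriction to nonempty $Y_s$. On that event, erase the preceding $L$ marks. This alters a total mass at most the sum in (15), and makes the two measures equal by $L$-dependence. Summing over $s$ gives (15).

By (13) and the return estimates, (15) tends to zero. We may therefore assume that the pairs $(g_s,e_{s+1})$ are i.i.d., with weights proportional to $K\mathbf 1_{\mathcal N}$. The innovations $e_{s+1}$ are then independent of all weights and shifts.

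With probability tending to one, the sample meets the second set in (13), and $|g_s|^2\le2pL$ for all $s$. By (6) at temperature $\tau_c$, all retained shifts then satisfy

$$
|\delta_s|\le\Delta:=C\sqrt{v_cL}. \tag{16}
$$

**Step 6: either one weight is large or the bias persists.** Let $N(t)=n\mathbb P(S\le t)$. Since $S$ is convex and marginals of log-concave functions are log-concave (Prékopa, 1973), $N$ is log-concave. Let $t_*$ maximize $N(t)e^{-t}$.

We also need a dilation bound. Dilate by $1+\epsilon$ about $q$, and use $|(1+\epsilon)g-\epsilon q|^2\ge|g|^2-\epsilon|q|^2$ in the Gaussian density. As $|q|^2\le2pL$, this gives

$$
N((1+\epsilon)t)\le e^{CL\epsilon}N(t)\qquad(\epsilon,t>0). \tag{17}
$$

On $\mathcal N$, Lemma A.2 gives $-\log K=(1+O(\eta))S$. Moreover $L\eta\to0$, because $\Lambda\ge\Lambda_c$.

*Case (a): $N(t_*)\le\exp((\log n)^{0.4})$.* Let $t_1$ be the least $t\ge t_*$ with $N(t)\ge\log n$. Then $N(t_1)\le\exp((\log n)^{0.4})$. Comparison with (13) gives $\tau t_1\le2\tau_c\log n$, so $\{S\le t_1\}\subset\mathcal N$.

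With probability tending to one, the sample meets $\{S\le t_1\}$. In that event $\max_sK_s\ge e^{-t_2}$, where $t_2=(1+C\eta)t_1$.

For $j\ge0$, (17) bounds the expected number of retained points with $K_s\ge e^{-t_2-j}$ by
$$2N(t_1+j)\le2N(t_1)e^j,$$
where the inequality uses $t_1\ge t_*$. Summing over $j\le\lceil\log n\rceil$ gives $\mathbb E\sum_s\min(1,K_se^{t_2})\le CN(t_1)\log n$.

The sum inside this expectation dominates $\sum_sK_s/\max_sK_s$. By Markov's inequality, with probability tending to one,

$$
\sigma\ge\max_sw_s\ge\exp\big(-2(\log n)^{0.4}\big)\ge v_c .
$$

*Case (b): $N(t_*)>\exp((\log n)^{0.4})$.* Under the tilted law, $S$ has mean and variance

$$
\tfrac12\operatorname{tr}(I-R)+\tfrac12\langle q,R(I-R)q\rangle,\qquad \tfrac12\operatorname{tr}\big[(I-R)^2\big]+\langle q,R(I-R)^2q\rangle .
$$

Both are $O(\Lambda)$. Adding an independent standard exponential to $S$ produces the density $N(t)e^{-t}/(nZ_0)$, which is unimodal and at most one. A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson & Rogers, 1951). Hence $t_*=O(\Lambda)$, and

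$$
nZ_0\ge N(t_*)e^{-t_*}\ge e^{-C\Lambda}.
$$

Lemma A.3 now forces $\Lambda\le(1+o(1))\Lambda_*$, so $v=v_c^{1+o(1)}$.

We truncate as in Chatterjee & Diaconis (2018). The event $S<t_*-(\log n)^{0.3}$ has tilted probability $o(1)$, because the standard deviation of $S$ is $O((\log n)^{1/4})$. Outside this event,
$$\frac{K_0}{nZ_0}\le\exp\big((\log n)^{0.3}-(\log n)^{0.4}\big)\to0 .$$

For $k=0,1,2$, consider the sum $\sum_sK_0(g_s)(\delta_s/\sqrt v)^k/(nZ_0)$. By Cauchy–Schwarz and (7), the terms in the exceptional event contribute $o(1)$ in $L^1$. The other terms have total variance $o(1)$. So the sum equals the corresponding moment in (7), up to $o_{\mathbb P}(1)$.

By (12), and because $K\le e^{-L/2}$ off $\mathcal N$, the same holds with $K\mathbf 1_{\mathcal N}$ in place of $K_0$. The weighted shifts therefore have $\Gamma=v-m^2+o_{\mathbb P}(v)$, which exceeds $v/2$ with probability tending to one.

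*Conclusion.* In both cases, $\sigma+|\Gamma|\ge v_c^{1+o(1)}$ with probability tending to one, uniformly over the remaining good queries. By (16), $\Delta^3=v_c^{3/2+o(1)}$. The approximation errors are $O(1/n)=o(\sigma)$, since $\sigma\ge n^{-1/2}$.

Lemma A.4(2) thus gives an absolute gap of at least $v_c^{1+o(1)}$ with conditional probability at least $c_0/2$. Multiply by (11), and subtract the probabilities that (3) fails or that one of the last $L$ times is a visit. Both are of smaller order, so $\mathcal E_n(\tau_n)\ge v_c^{1+o(1)}$. ∎

### A.4 The tanh activation at small scale

Use tanh in (1), multiply $W_x$ and $b$ by a factor $s_n\in(0,n^{-2}]$, and start from zero at time $-L$. With probability $1-O(n^{-2})$, all inputs from then until time $n$ are at most $\log n$ in norm.

For vectors we have $|\tanh y-y|\le|y|^3$. Induction with Lemma A.1(1) shows that the states differ by at most $C(s_n\log n)^3$ from $s_n$ times the linear states with the same start. After division by $s_n$, which leaves cosines unchanged, they satisfy (3). The proof uses the actual states only through (3), so Theorem 3.4 applies.

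### A.5 Proof of Corollary 3.5

For an autoregression, $\mathcal Z=\{0\}$ and $\omega=\log(1/a)$. By (2), $\lambda$ strictly decreases with $l$ and $\omega$ strictly increases. At $l^*=1/(1+\rho)$, both have hyperbolic cosine $(1+\rho)/(2\rho)$. For $l\le l^*$, the exponent $\kappa=\omega\sqrt{8/(p\lambda)}$ is strictly increasing. For $l\ge l^*$, the exponent $\kappa=\sqrt{8\lambda/p}$ is strictly decreasing. This proves part 1.

Every pair $(a,\lambda)\in[0,1)\times(0,\infty)$ describes a closed disc inside the open unit disc with nonnegative real center. It therefore arises from some $(\rho,l)$. For fixed $a$, we have $\min(\lambda,\omega)^2/\lambda\le\omega$, with equality exactly at $\lambda=\omega$. If $\omega=\infty$, the left side is unbounded. This proves part 2.

Part 3 holds because $\lambda$ and $\omega$ do not depend on $p$. ∎
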